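# Gradient method with AFEM for parameter estimation: a rate independent of the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract**

Becker proved that a gradient method coupled with adaptive finite elements solves strongly convex parameter estimation problems with the rate $1-c/\kappa$ per step, where $\kappa$ is the condition number. We remove $\kappa$ from the rate. We keep the same structural assumptions and suppose that the gradient of the reduced functional has one-sided directional derivatives at the minimizer. A modified method then converges with the reduction factor of the mesh refinement itself, and $k$ iterations use $k+O(\log k)$ discrete gradients. The constants in these bounds still depend on the problem. Without the directional derivatives, no deterministic first-order method has a rate independent of both $\kappa$ and the number of parameters. For a class of monotone semilinear state equations, with exact discrete solves and a small marking parameter, we also prove optimal rates in the total number of unknowns, with an asymptotic constant free of $\kappa$.

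**Keywords.** Adaptive finite element methods, parameter estimation, coarse-mesh correction, optimal convergence rates.

**1. Introduction.** Let $\Omega$ be a bounded Lipschitz polyhedron in $\mathbb R^2$ or $\mathbb R^3$. Our model problem is to identify the parameter $p\in Q=\mathbb R^{n_Q}$ in

$$-\Delta u+\varphi(u)=b(p)\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,\tag{1.1}$$

from $n_Z$ linear measurements. This is done by minimizing, with $\alpha\ge0$,

$$f(p):=\frac12\sum_{i=1}^{n_Z}R_i(u(p))^2+\frac\alpha2\|p\|^2,\qquad R_i(u):=C_i(u)-C_i^D.\tag{1.2}$$

Becker [1] treats such problems, for more general state equations, by a gradient method in which an estimator $\eta_h$ controls the error of the discrete gradient. Suppose that $f$ is $\mu$-convex with $L$-Lipschitz gradient, that $\kappa=L/\mu$, and that refinement reduces $\eta_h$ by a factor $q<1$. Under a stability condition on $\eta_h$, his Theorem 4.1 bounds the total error $E_k=f(p_k)-f(p^*)+\eta_{h_k}^2(p_k)/L$ by

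$$E_{n+k}\le C\rho^kE_n,\qquad \rho=1-1/C,\qquad C\le C_0\kappa.\tag{1.3}$$

He leaves open whether optimal rates hold in terms of the accumulated number of unknowns.

Optimal rates are known for linear-quadratic parameter estimation [2] and for a goal functional of a fixed semilinear equation [3]. Adaptive meshes are combined with SQP and trust-region methods in [4, 5]. For methods that only see inexact gradients, acceleration lowers $\kappa$ to $\sqrt\kappa$, see [6] and the references there. Multilevel methods on a prescribed hierarchy are analyzed in [7], with constants that depend on the contraction factor. If a gradient of accuracy $\delta$ costs $\delta^{-1/s}$, the randomized methods of [8] remove $\kappa$ from the cost for $s<1/2$. For $s>1/2$, the usual situation for finite elements, they retain the factor $\kappa^{1/2-1/(4s)}$.

We prove three results.

- Under the assumptions of [1, Theorem 4.1], and if $\nabla f$ has one-sided directional derivatives at $p^*$, the estimate in (1.3) holds for a modified method with **every $\rho>q^2$** and a problem-dependent $C$. Every discrete gradient counts as one step (Theorem 4.1, Remark 4.2).
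- Without directional derivatives, the same method needs $O(\sqrt\kappa\log(2\kappa))$ steps per digit for fixed $q$. In a fixed dimension of order $\sqrt\kappa$, every deterministic first-order method needs at least of the order of $\sqrt\kappa/\log\kappa$ steps per digit on some function (Proposition 4.1).
- For (1.1) under the conditions (2.1), with $f$ as above and a small marking parameter, the parameter error decays at the optimal rate in the accumulated number of unknowns. The asymptotic constant does not contain $\kappa$ (Theorem 5.1). This answers the question of [1] for these equations.

The method amplifies the current gradient until a much coarser mesh can resolve it. It then solves the correspondingly tilted problem on that mesh and scales the displacement back. A rescaled defect also appears in Hackbusch's nonlinear multigrid method [9]. Local rates independent of conditioning are familiar from Newton-type methods, including two-grid methods [10] and semismooth methods [11]. Here we use no second derivatives, no approximation property of discrete Hessians, and no extra regularity away from the single point $p^*$. Unlike the bounds in [6, 8], our $\kappa$-free bounds are asymptotic for each fixed problem. As in [1], the numbers $\mu$, $L$ and the reliability constant are known, and discrete equations are solved exactly.

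Sections 2 and 3 set up the discretization of (1.1) and an estimator for the gradient. Section 4 is independent of the state equation and contains the algorithm and its convergence rate. Section 5 counts unknowns, and Section 6 concludes.

**2. The parameter estimation problem.** Let $V=H_0^1(\Omega)$ with $\|v\|_V=\|\nabla v\|_{L^2}$, and let $(\cdot,\cdot)$ be the $L^2$ product. We assume

$$\begin{cases}\varphi\in C^3(\mathbb R),\quad\varphi'\ge0,\quad\varphi',\varphi'',\varphi'''\text{ bounded},\\ b\in C^2(Q,L^2(\Omega)),\quad b',b''\text{ bounded},\\ C_i(v)=(c_i,v),\quad c_i\in L^2(\Omega).\end{cases}\tag{2.1}$$

Let $\mathcal H$ consist of the conforming newest-vertex bisection refinements of a mesh $h_0$ satisfying the matching condition of [12]. Let $V_h\subset V$ be the Lagrange space of a fixed degree. We write $\#h$ for the number of cells, $h_K=|K|^{1/\dim\Omega}$, and $|h|=\max_Kh_K$. Constants hidden in $\lesssim$ do not depend on $h$, $p$, $\alpha$ or $C^D$.

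The state $u\in V$ is the unique solution of

$$(\nabla u,\nabla v)+(\varphi(u),v)=(b(p),v)\qquad\forall v\in V.\tag{2.2}$$

With $a'(u)(y,v):=(\nabla y,\nabla v)+(\varphi'(u)y,v)$, we define tangent, adjoint and second adjoint solutions in $V$ by

$$\begin{aligned}a'(u)(u^{(j)},v)&=(\partial_jb(p),v),\\ a'(u)(z^{(i)},v)&=C_i(v),\\ a'(u)(w^{(ij)},v)&=-(\varphi''(u)u^{(j)}z^{(i)},v)\qquad\forall v\in V.\end{aligned}\tag{2.3}$$

The discrete solutions are obtained by replacing $V$ by $V_h$ and giving all unknowns the subscript $h$. Since $V\subset L^6$, the map $u\mapsto\varphi(u)$ is $C^2$ from $V$ to $V^*$. The implicit function theorem gives $f\in C^2$ and

$$\partial_jf(p)=\alpha p_j+\sum_iR_i(u)C_i(u^{(j)}).\tag{2.4}$$

The same formula, with discrete solutions, holds for the discrete functional $f_h$.

Collect the unknowns in

$$U^1:=\big(u,(u^{(j)})_j\big),\qquad U^2:=\big(U^1,(z^{(i)})_i,(w^{(ij)})_{ij}\big).$$

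Each of these vectors solves a system $-\Delta U+\Phi(U)=B(p)$, where $B$ is Lipschitz with values in $L^2$, and $U_h$ is its Galerkin approximation. We drop the superscript in statements valid for both.

By coercivity, all components of $U$ and $U_h$ except the first are bounded in $V$ by a constant independent of $p$ and $h$. We call any vector with this bound *admissible*.

**Lemma 2.1.** *Let $U,\tilde U$ be admissible and $E=U-\tilde U$. Then*

$$\|\Phi(U)-\Phi(\tilde U)\|_{L^2}\lesssim\|E\|_V,\qquad\|\Phi(U)-\Phi(\tilde U)\|_{V^*}\lesssim\|E\|_{L^2}.\tag{2.5}$$

*If the components of $E$ lie in $Y\in\{V,V_h\}$, then, with $W\neq0$ ranging over vectors with components in $Y$,*

$$\|E\|_V\lesssim\sup_W\frac{(\nabla E,\nabla W)+(\Phi(U)-\Phi(\tilde U),W)}{\|W\|_V}.\tag{2.6}$$

*Proof:* Let $\gamma:=1+\sum_{l\ge2}(U_l^2+\tilde U_l^2)$, so that $\|\gamma\|_{L^3}\lesssim1$. By (2.1)–(2.3), the $l$-th component of $\Phi(U)-\Phi(\tilde U)$ has the form $a_lE_l+S_l$, where pointwise

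$$0\le a_l\lesssim1,\qquad|S_l|\lesssim\gamma\sum_{l'<l}|E_{l'}|.$$

Hölder's inequality with exponents $3,6,2$ gives (2.5). Testing with $E_l$ in the $l$-th component bounds $\|E_l\|_V$ by the supremum in (2.6) plus a multiple of $\sum_{l'<l}\|E_{l'}\|_V$. Induction on $l$ gives (2.6). □

**3. A posteriori error estimation.** For a discrete vector $W$ and a vector $F$ of $L^2$ functions, let $\boldsymbol\xi_h(W,F)$ be the vector of cell indicators $\xi_K\ge0$ given by

$$\xi_K^2=h_K^2\|F+\Delta W\|_K^2+h_K\|[\partial_nW]\|^2_{\partial K\setminus\partial\Omega}.$$

Let $\Lambda_h$ be the Ritz projection of the Laplacian. We set

$$\boldsymbol\rho_h(p):=\boldsymbol\xi_h\big(U_h,B(p)-\Phi(U_h)\big),\qquad\boldsymbol\zeta_h(p):=\boldsymbol\xi_h\big(\Lambda_hU,B(p)-\Phi(U)\big),$$

and denote their Euclidean norms by $\rho_h(p)$ and $\zeta_h(p)$. The first estimator is computable. The second is the residual estimator of a linear Poisson system with solution $U$ and serves only in the analysis. Comparison with a linear problem is a device known from eigenvalue computations [13].

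**Lemma 3.1.** *We have*

$$\|U-U_h\|_V\lesssim\rho_h(p),\qquad\|U_h(p)-U_h(\tilde p)\|_V+\|\boldsymbol\rho_h(p)-\boldsymbol\rho_h(\tilde p)\|\lesssim\|p-\tilde p\|.\tag{3.1}$$

*For fixed $p$ and $|h|\to0$,*

$$\zeta_h(p)\to0,\qquad\|\boldsymbol\rho_h(p)-\boldsymbol\zeta_h(p)\|\le o(1)\,\zeta_h(p).\tag{3.2}$$

*Proof:* The first bound follows from (2.6) with $Y=V$, Galerkin orthogonality, integration by parts and quasi-interpolation. Inverse estimates give

$$\|\boldsymbol\xi_h(W,F)-\boldsymbol\xi_h(\tilde W,\tilde F)\|\lesssim\|W-\tilde W\|_V+|h|\,\|F-\tilde F\|_{L^2}.\tag{3.3}$$

The second bound in (3.1) follows from (2.6) with $Y=V_h$, (2.5) and (3.3).

Let $D=U-\Lambda_hU$. Reliability and efficiency for the Poisson problem [14] give $\|D\|_V\lesssim\zeta_h\lesssim\|D\|_V+|h|\|\Delta U\|_{L^2}$, so $\zeta_h\to0$. Since $(-\Delta)^{-1}:L^2\to V$ is compact, the Aubin–Nitsche argument gives $\|D\|_{L^2}\le o(1)\|D\|_V$. The vector $\Lambda_hU$ is admissible, and for discrete $W$,

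$$(\nabla(U_h-\Lambda_hU),\nabla W)+(\Phi(U_h)-\Phi(\Lambda_hU),W)=(\Phi(U)-\Phi(\Lambda_hU),W).$$

Lemma 2.1 yields $\|U_h-\Lambda_hU\|_V\lesssim\|D\|_{L^2}\le o(1)\zeta_h$, and then $\|\Phi(U)-\Phi(U_h)\|_{L^2}\lesssim\zeta_h$. Now (3.3) gives (3.2). □

**Lemma 3.2. (Error in gradient)** *There is a constant $C_{\rm rel}$, independent of $h$, $p$, $\alpha$ and $C^D$, such that*

$$\|\nabla f(p)-\nabla f_h(p)\|\le\eta_h(p):=C_{\rm rel}\big(1+\|R(u_h)\|\big)\rho_h^1(p)\,\rho_h^2(p),\tag{3.4}$$

*where the superscripts refer to $U^1$ and $U^2$.*

**Remark 3.1.** The product structure follows [1, 2, 3]. The functions $w^{(ij)}$ do not occur in [1, Lemma 3.3]. We need them because linearizing at $u_h$ instead of $u$ produces a term of first order in $u-u_h$.

*Proof:* Let $e_u=u-u_h$ and $\epsilon_\nu=\|U^\nu-U_h^\nu\|_V$, so that $\epsilon_1\le\epsilon_2$. For $y_h\in V_h$ we have $a'(u)(e_u,y_h)=(\varphi'(u)e_u-\varphi(u)+\varphi(u_h),y_h)$. Hence, for $y\in V$,

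$$|a'(u)(e_u,y)|\lesssim\epsilon_1\|y-y_h\|_V+\epsilon_1^2\|y_h\|_V.$$

Choosing $y=z^{(i)}$ and $y=w^{(ij)}$, with their discrete counterparts as $y_h$, gives

$$|C_i(e_u)|+|(\varphi''(u)u^{(j)}z^{(i)},e_u)|\lesssim\epsilon_1\epsilon_2.\tag{3.5}$$

The continuous and discrete tangent equations give

$$C_i(u^{(j)}-u_h^{(j)})=a'(u)(u^{(j)}-u_h^{(j)},z^{(i)}-z_h^{(i)})-\big((\varphi'(u)-\varphi'(u_h))u_h^{(j)},z_h^{(i)}\big).$$

The first term is $O(\epsilon_1\epsilon_2)$. By Taylor's formula and $V\subset L^4$, the last scalar product differs from $(\varphi''(u)u^{(j)}z^{(i)},e_u)$ by $O(\epsilon_1\epsilon_2)$, so (3.5) bounds it too. Finally, by (2.4),

$$\partial_j(f-f_h)=\sum_i\Big(C_i(e_u)C_i(u^{(j)})+R_i(u_h)C_i(u^{(j)}-u_h^{(j)})\Big),$$

and (3.1) completes the proof. □

A set $\mathcal M$ of cells is a *$\theta$-set* for an indicator vector $\boldsymbol\rho$ if $\|\boldsymbol\rho|_{\mathcal M}\|\ge\theta\|\boldsymbol\rho\|$. We define the refinement $\mathcal R(h,p)$ as follows. Compute $\theta$-sets of minimal cardinality for $\boldsymbol\rho_h^1(p)$ and $\boldsymbol\rho_h^2(p)$, and keep the smaller one, as in [15]. Add one cell of maximal volume, in the spirit of [16]. Bisect these cells and restore conformity.

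**Lemma 3.3.** *Along any infinite chain of refinements by $\mathcal R$, made at arbitrary parameters, $|h|\to0$. On each ball in $Q$, the suprema of $\rho_h^1$, $\rho_h^2$, $\eta_h$ and the Lipschitz constant of $\eta_h$ tend to zero.*

*Proof:* For $t>0$, only finitely many cells of volume at least $t$ occur in $\mathcal H$. Each refinement removes one as long as any is present, so $|h|\to0$. By (3.2), $\rho_h^\nu\to0$ pointwise, and by (3.1) the convergence is uniform on balls. On a ball, the three variable factors in (3.4) are uniformly bounded and uniformly Lipschitz, and two of them tend to zero. □

**4. Perturbed gradient method with coarse corrections.** We now write $x$ for $p$ and work on an arbitrary finite-dimensional Euclidean space $X$. We assume

$$f\text{ is }\mu\text{-convex},\qquad\nabla f\text{ is }L\text{-Lipschitz},\qquad\kappa:=L/\mu,\tag{4.1}$$

$$\|\nabla f(x)-\nabla f_h(x)\|\le\eta_h(x).\tag{4.2}$$

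In Theorem 4.1, but not in Section 5, we also assume that there are $q\in(0,1)$ and $C_S\ge0$ such that, for all $h,x,y$,

$$\eta_{\mathcal R(h,y)}(x)\le q\,\eta_h(x),\qquad\sqrt{\eta_h(x)}\le\sqrt{\eta_h(y)}+C_S\|x-y\|.\tag{4.3}$$

The additional condition at the minimizer $x^*$ is that

$$\lim_{t\downarrow0}t^{-1}\nabla f(x^*+td)\quad\text{exists for every }d\in X.\tag{D}$$

**Remark 4.1.** Conditions (4.1)–(4.3) follow from those of [1, Theorem 4.1]. Indeed, the stability condition used there, $\eta_h^2(x)\le\eta_h^2(y)+C\|x-y\|^2$, gives our second condition with $C_S=0$ when applied along a finely subdivided segment.

Condition (D) holds whenever $f$ has a Hessian at $x^*$, as is assumed for the parameter estimation problem in [1, Section 2]. It also allows Huber misfits and one-sided quadratic penalties. For any $f$ satisfying (4.1), it holds for $f-\langle g,\cdot\rangle$ for almost every $g$, by Rademacher's theorem and because $\nabla f$ is bi-Lipschitz.

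Let $\psi(g):=(\nabla f)^{-1}(g)-x^*$. The first lemma is standard, compare [17].

**Lemma 4.1.** *Under (4.1) and (D), there is a positively homogeneous, $\mu^{-1}$-Lipschitz map $\psi':X\to X$ such that*

$$\omega(t):=\sup_{0<\|g\|\le t}\frac{\mu\|\psi(g)-\psi'(g)\|}{\|g\|}\to0\qquad(t\downarrow0).$$

*Proof:* The maps $G_t(d):=t^{-1}\nabla f(x^*+td)$ and their pointwise limit $G_0$ are $\mu$-strongly monotone and $L$-Lipschitz. They therefore have $\mu^{-1}$-Lipschitz inverses, and $G_t^{-1}(g)=\psi(tg)/t$. The map $\psi':=G_0^{-1}$ is positively homogeneous, and

$$\mu\|G_t^{-1}(g)-\psi'(g)\|\le\|g-G_t(\psi'(g))\|\to0.$$

By equicontinuity, the convergence is uniform on the unit sphere. □

Auxiliary problems are solved by Nesterov's method [18]. With $\tau=\kappa^{-1/2}$, one step for $F=f-\langle g,\cdot\rangle$ reads

$$z=\frac{x+\tau v}{1+\tau},\qquad x^+=z-\frac1LG,\qquad v^+=(1-\tau)v+\tau z-\frac\tau\mu G,\tag{4.4}$$

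where $G$ approximates $\nabla F(z)$. Bounds of the following type are known, see [6].

**Lemma 4.2.** *Let $0<\vartheta<1$ and $M:=\lceil2\sqrt\kappa\ln(2/\vartheta)\rceil$. Start (4.4) with $v=x$, and suppose that $\|G-\nabla F(z)\|\le\delta$ in each step. Then the $x$-iterate $y$ after $M$ steps and the minimizer $x_F$ of $F$ satisfy*

$$\mu\|y-x_F\|\le\vartheta\|\nabla F(x)\|+3\delta.\tag{4.5}$$

*Proof:* Normalize $x_F=0$ and $F(0)=0$, and let $W=F(x)+\frac\mu2\|v\|^2$. First take $G=\nabla F(z)$. The point $\bar v=(1-\tau)v+\tau z$ satisfies $\tau\bar v=\tau z+(1-\tau)(z-x)$. Since $F(x^+)\le F(z)-\|G\|^2/(2L)$, convexity and $\mu$-convexity give

$$W^+\le F(z)-\tau\langle G,\bar v\rangle+\frac\mu2\|\bar v\|^2\le(1-\tau)F(x)-\frac{\tau\mu}2\|z\|^2+\frac\mu2\|\bar v\|^2\le(1-\tau)W.$$

Because $\|\nabla F\|^2\le2LF$, the function $\sqrt F$ is $\sqrt{L/2}$-Lipschitz. An error $\delta$ in $G$ thus changes each of $\sqrt{F(x^+)}$ and $\sqrt{\mu/2}\,\|v^+\|$ by at most $\delta/\sqrt{2L}$. Hence

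$$\sqrt{W^+}\le(1-\tau/2)\sqrt W+\delta/\sqrt L.$$

Initially $W\le\|\nabla F(x)\|^2/\mu$. After $M$ steps, $\sqrt{\mu W}\le\frac\vartheta2\|\nabla F(x)\|+2\delta$, and $\mu\|y\|\le\sqrt{2\mu W}$ gives (4.5). □

An *evaluation* is the computation of $\nabla f_h(x)$ and $\eta_h(x)$ for one pair $(h,x)$. One step of the algorithm in [1] is one evaluation. For the iterates $(h_k,x_k)$ we write

$$g_k:=\nabla f_{h_k}(x_k),\quad\eta_k:=\eta_{h_k}(x_k),\quad H_k:=\max\{\eta_k,\lambda\|g_k\|\},\quad r_k:=\sqrt{H_0H_k}.$$

For $0<\lambda\le1$, (4.2) gives $\|\nabla f(x_k)\|\le2H_k/\lambda$. If $H_k=0$, then $x_k=x^*$ and we stop; we exclude this case from now on.

Let $\mathcal B_k$ be the closed ball with center $x_k$ and radius $2H_k/(\lambda\mu)$. Let $P_k$ be the projection onto it, and $\Pi_k:=P_0\circ\dots\circ P_k$. The coarse index $m(k)$ is the largest power of two not exceeding $k/2$, with $m(0)=m(1)=0$.

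---

**Algorithm 1** GM with amplified coarse correction

Inputs: $x_0$, $h_0$, $\mu$, $L$, $0<\lambda\le1/(8\kappa)$, and $0<\sigma\le1$. Set $\vartheta=\sigma\lambda/3$ and take $M$ from Lemma 4.2. All lists $\mathcal T_m$ are initially empty. Compute $g_0,\eta_0$ and set $k=0$.

1. If $\eta_k>\lambda\|g_k\|$, set $h=\mathcal R(h_k,x_k)$. Otherwise set $h=h_k$.
2. Let $m=m(k)$ and determine $d$ by the first applicable rule.
   - If $g_k=0$, set $d=0$.
   - If $\mathcal T_m$ contains a pair $(e,d)$ with $\big\|e-g_k/\|g_k\|\big\|\le\vartheta$, take this $d$.
   - Otherwise set $e=g_k/\|g_k\|$. Compute $y$ by $M$ steps (4.4) from $x_k$ with $G=\nabla f_{h_m}(z)-r_me$. Set $d=(y-x_k)/r_m$ and append $(e,d)$ to $\mathcal T_m$.
3. Set $x_{k+1}=\Pi_k(x_k-\|g_k\|d)$ and $h_{k+1}=h$. Compute $g_{k+1},\eta_{k+1}$.
4. (Safeguard) If $\|g_{k+1}\|>\eta_{k+1}+2\kappa H_k$, do the following.
   - Compute $y$ by $M$ steps (4.4) from $x_k$ with $G=\nabla f_h(z)$. In each step, first replace $h$ by $\mathcal R(h,z)$ as long as $\eta_h(z)>H_k/3$.
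   - Redefine $x_{k+1}=\Pi_k(y)$ and $h_{k+1}=h$, and recompute $g_{k+1},\eta_{k+1}$.
5. Replace $k$ by $k+1$ and return to step 1.

---

We call $k$ *refining* if $\eta_k>\lambda\|g_k\|$; then $H_k=\eta_k$. This is the refinement test of [1]. The loop in step 4 terminates under (4.3), and also in the setting of Lemma 3.3. Apart from this termination and their stated hypotheses, the next two lemmas use only (4.1) and (4.2).

**Lemma 4.3.** *The ball $\mathcal B_k$ contains $x^*$ and all $x_l$ with $l\ge k$. If $k+1$ is not refining, then*

$$H_{k+1}\le4\kappa\lambda H_k\le H_k/2.\tag{4.6}$$

*Proof:* We have $\mu\|x_k-x^*\|\le\|\nabla f(x_k)\|\le2H_k/\lambda$, so $x^*\in\mathcal B_k$. In particular, $\Pi_k$ does not increase the distance to $x^*$.

Suppose that $x_l\in\mathcal B_j$ for $j\le l\le k$. Then $P_j$ is nonexpansive and fixes $x_l$, so it maps $\mathcal B_l$ into itself. Hence $\Pi_k$ maps into $\mathcal B_0\cap\dots\cap\mathcal B_k$, and the first claim follows by induction.

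If the safeguard is executed, (4.5) gives $\mu\|x_{k+1}-x^*\|\le2\vartheta H_k/\lambda+H_k\le2H_k$. Therefore $\|g_{k+1}\|\le\eta_{k+1}+2\kappa H_k$ holds at the end of every iteration. If $\eta_{k+1}\le\lambda\|g_{k+1}\|$, this implies $H_{k+1}=\lambda\|g_{k+1}\|\le2\kappa\lambda H_k/(1-\lambda)$. □

**Lemma 4.4. (Coarse correction)** *Suppose that (D) holds, that $H_k\to0$, and that for every $c>0$*

$$\delta_m(c):=\sup\{\eta_{h_m}(z):\|z-x_m\|\le cr_m\}=o(r_m)\qquad(m\to\infty).\tag{4.7}$$

*Then there is $k_0$ such that, for $k\ge k_0$, the safeguard is not executed and*

$$\mu\|x_{k+1}-x^*\|\le\eta_k+\sigma H_k.\tag{4.8}$$

*Proof:* Consider a pair $(e,d)\in\mathcal T_m$, computed in an iteration $l\ge m$. Both $x_l$ and $x^*$ lie in $\mathcal B_m$, whose radius is $o(r_m)$. In particular, $\|\nabla f(x_l)\|\le4\kappa H_m/\lambda$.

We first locate the points at which the coarse gradient is evaluated. For large $m$, the run starts within $c_0r_m$ of $x_m$, where $c_0=1$. Suppose that after $i$ steps both $x$ and $v$ are within $c_ir_m$ of $x_m$. Then so is $z$, and for large $m$,

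$$\|G\|\le L\|z-x^*\|+\delta_m(c_i)+r_m\le\big(L(c_i+1)+2\big)r_m.$$

By (4.4), the next iterates are within $c_{i+1}r_m$ of $x_m$, with $c_{i+1}$ depending only on $c_i,\mu,L$. Since $M$ is fixed, there is a constant $c$ such that, for large $m$, all gradient errors in the run are at most $\delta_m(c)$, uniformly in $l$ and $e$.

The function $F=f-r_m\langle e,\cdot\rangle$ has the minimizer $x_F=x^*+\psi(r_me)$. We write

$$r_md=(y-x_F)+\psi(r_me)-(x_l-x^*).$$

Lemmas 4.1 and 4.2, with $\|\nabla F(x_l)\|\le r_m+\|\nabla f(x_l)\|$, give

$$\mu\|d-\psi'(e)\|\le\vartheta+\beta_m,\qquad\beta_m:=\omega(r_m)+\frac{8\kappa H_m/\lambda+3\delta_m(c)}{r_m}\to0.$$

Now let $(e,d)$ be used in iteration $k$, and put $\bar g=\nabla f(x_k)$. Since $x_k-x^*=\psi(\bar g)$ and $\psi'$ is homogeneous,

$$x_k-\|g_k\|d-x^*=\big[\psi(\bar g)-\psi'(\bar g)\big]+\big[\psi'(\bar g)-\psi'(\|g_k\|e)\big]+\|g_k\|\big[\psi'(e)-d\big].$$

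We have $\big\|\bar g-\|g_k\|e\big\|\le\eta_k+\vartheta\|g_k\|$ and $\|g_k\|\le H_k/\lambda$. Therefore

$$\mu\big\|x_k-\|g_k\|d-x^*\big\|\le\eta_k+\Big(2\vartheta+\beta_{m(k)}+2\omega(2H_k/\lambda)\Big)\frac{H_k}\lambda.\tag{4.9}$$

This also holds if $g_k=0$. For large $k$, the factor in parentheses is at most $3\vartheta=\sigma\lambda$, so the point computed in step 3 satisfies (4.8). It follows that $\|g_{k+1}\|\le\eta_{k+1}+2\kappa H_k$, and the safeguard is skipped. □

We can now state the convergence rate.

**Theorem 4.1.** *Assume (4.1)–(4.3) and $4\kappa\lambda\le q^2$. Let $E_k:=f(x_k)-f(x^*)+\eta_k^2/L$.*

*(i) There is $C>0$ such that*

$$E_{n+k}\le Cq^{2k}E_n\qquad\forall k,n\ge0.\tag{4.10}$$

*If $C_S=0$, one can take $C=6\kappa/(\lambda q)^2$. As $\varepsilon\to0$, an iterate with $E_k\le\varepsilon$ is reached after at most $(2M+3)\ln(1/\varepsilon)/\ln(q^{-2})+O(1)$ evaluations.*

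*(ii) If (D) also holds, there is $C'>0$ such that any $k$ consecutive iterations use at most*

$$k+C'\ln(k+1)\tag{4.11}$$

*evaluations. Moreover, $\|x_{k+1}-x^*\|\le(1+\sigma)\eta_k/\mu$ for all large refining $k$.*

**Remark 4.2.** In case (ii), suppose that $j$ evaluations lead from $x_n$ to $x_{n+k}$. Then (4.10) and (4.11) give

$$E_{n+k}\le C_\rho\,\rho^{\,j}E_n\qquad\text{for every }\rho\in(q^2,1).$$

This is (1.3), in the same unit of counting, with a rate independent of $\kappa$ and $\dim X$. A method that refines at most once per evaluation cannot in general go below $q^2$, since the first condition in (4.3) may be an equality. In case (i), the choices $\lambda=q^2/(8\kappa)$ and $\sigma=1$ give $M=O(\sqrt\kappa\ln(2\kappa/q))$.

*Proof:* Let $\bar\eta=\sup_{\mathcal B_0}\eta_{h_0}$, which is finite by (4.3). After $\ell$ refinements we have $\eta_k\le q^\ell\bar\eta$. So $H_k\to0$ along the refining indices, if there are infinitely many. With (4.6), we get $H_k\to0$ in every case.

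Put $\tilde H_k=H_k$ if $k$ is refining and $\tilde H_k=H_k/q$ otherwise. In both cases $\eta_{h_{k+1}}(x_k)\le q\tilde H_k$. If $k+1$ is refining, (4.3) and $x_{k+1}\in\mathcal B_k$ give

$$\tilde H_{k+1}^{1/2}\le(q\tilde H_k)^{1/2}+\frac{2C_SH_k}{\lambda\mu}\le(q\tilde H_k)^{1/2}\big(1+cH_k^{1/2}\big),\qquad c:=\frac{2C_S}{\lambda\mu\sqrt q}.$$

If $k+1$ is not refining, (4.6) gives $\tilde H_{k+1}\le q\tilde H_k$. Thus always

$$\tilde H_{k+1}\le q\big(1+cH_k^{1/2}\big)^2\tilde H_k.$$

Since $H_k\to0$, the decay is eventually geometric, and $\Gamma:=\prod_k(1+cH_k^{1/2})^2$ is finite. It follows that

$$H_{n+k}\le\Gamma q^{k-1}H_n.\tag{4.12}$$

We have $\|\nabla f(x_k)\|^2/(2L)\le f(x_k)-f(x^*)\le\|\nabla f(x_k)\|^2/(2\mu)$ and $H_k\le\eta_k+\lambda\|\nabla f(x_k)\|$. Hence

$$\frac{H_k^2}{2L}\le E_k\le\frac{3H_k^2}{\lambda^2\mu}.\tag{4.13}$$

This proves (4.10) with $C=6\kappa\Gamma^2/(\lambda q)^2$, and $\Gamma=1$ if $C_S=0$.

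Let $K=\ln(1/\varepsilon)/\ln(q^{-2})$. By (4.10), we reach $E_k\le\varepsilon$ within $K+O(1)$ iterations. Each uses at most $2M+2$ evaluations, plus one for each refinement inside the safeguard. The points $z$ of all safeguard runs lie in a bounded set, because $x_k$ and $H_k$ are bounded and $M$ is fixed. While $E_k>\varepsilon$, (4.13) shows that such a refinement requires $\eta_h(z)$ to exceed a fixed multiple of $\sqrt\varepsilon$. By (4.3), this happens at most $K+O(1)$ times. This proves (i).

For (ii), (4.3) gives $\delta_m(c)\le2H_m+2C_S^2c^2r_m^2=O(r_m^2)$ for every $c$. So Lemma 4.4 applies. It yields the bound for $x_{k+1}-x^*$ and shows that the safeguard causes finitely many evaluations in total.

The unit vectors in a list $\mathcal T_m$ are $\vartheta$-separated, so the list has at most $(1+2/\vartheta)^{\dim X}$ entries. Each entry costs $M$ evaluations. On $k$ consecutive iterations, $m(\cdot)$ takes at most $2+\log_2k$ values. The only other evaluation of an iteration is the one in step 3, which gives (4.11). □

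**Remark 4.3.** Our bound for $C'$ is exponential in $\dim X$. In every dimension, however, step 2 uses at most $M$ evaluations, all on a mesh of index at most $k/2$. Section 5 uses only this fact.

The index $k_0$ can be made explicit if $C_S=0$ and $\nabla^2f$ is $L_2$-Lipschitz. Then $\delta_m(c)\le H_m$ and $\omega(t)\le L_2t/(2\mu^2)$. By (4.9), (4.12) and $m(k)>k/4$ for $k\ge2$, one can take $k_0\le C_q\ln\big((2+L_2H_0/\mu^2)/(\sigma\lambda)\big)$, with $C_q$ depending only on $q$.

Finally we show that (D) cannot be omitted from (ii), even with exact gradients. We need a single function on a fixed space that is hard for all $k$. The construction repeats the resisting oracle of Nemirovsky and Yudin [19] on shrinking scales, with smoothing in the manner of [20].

**Proposition 4.1.** *Let $J\ge1$ be an integer, $\dim X=2J$, $L=36J^2$ and $\mu=L/(L+1)$, so that $\kappa=36J^2+1$. Consider a deterministic method that chooses $x_k$ from the exact values and gradients at $x_0,\dots,x_{k-1}$. There is a function $f$ satisfying (4.1) such that*

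$$f(x_k)-f(x^*)\ge\tfrac14\,(10^4J)^{-1-k/J}\qquad\forall k\ge0.$$

The rate is therefore at least $(10^4J)^{-1/J}=1-O(\kappa^{-1/2}\ln\kappa)$. Conditions (4.2) and (4.3) hold with $f_h=f$ and $\eta_h=q^\ell$ after $\ell$ refinements.

*Proof:* For a finite $1$-convex function $\Psi$, let

$$f(x)=\min_z\Big\{\Psi(z)+\frac L2\|x-z\|^2\Big\}.$$

This function satisfies (4.1) and $\min f=\min\Psi$. At the minimizing point $z$, which we call the proximal point of $x$, we have $\nabla f(x)=L(x-z)\in\partial\Psi(z)$. If $\Psi$ is increased without changing $\Psi(z)$, then $z$, $f(x)$ and $\nabla f(x)$ are unchanged. We increase $\Psi$ in this way while the method runs, in stages of $J$ queries.

A stage starts with a quadratic $T=a+\frac12\|\cdot-c\|^2$ and a radius $R$. With $\bar T:=T+R^2+\sqrt JR\|\cdot-c\|$, we require

$$\Psi\le T\ \text{ on }\{\|x-c\|\le3R\},\qquad\Psi\ge\bar T\ \text{ at all earlier proximal points}.\tag{4.14}$$

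Initially $\Psi=T=\frac12\|\cdot\|^2$ and $R=1$. To describe one stage, we translate and rescale so that $c=0$ and $R=1$. This leaves $L$ unchanged.

First replace $\Psi$ by $\max\{\Psi,T+\chi_0\}$, where $\chi_0(x)=\max\{\|x\|-1,0\}$. Let $y_i$, $1\le i\le J$, be the queries of the stage and $z_i$ their proximal points. On receiving $y_i$, choose a unit vector $v_i$ orthogonal to $y_i$ and to all $z_l,v_l$ with $l<i$. Replace $\Psi$ by $\max\{\Psi,T+\chi_i\}$, where

$$\chi_i(x)=\sqrt J\langle v_i,x\rangle+\gamma_i,\qquad\gamma_i=1-\frac{i-1}{12J},$$

and then answer the query. All new pieces lie below $\bar T$, so the answers of earlier stages remain valid.

We claim that $(\Psi-T)(z_i)\ge\gamma_{i+1}$. If $\|z_i\|\ge2$, this follows from $\chi_0(z_i)\ge1$. Otherwise, by (4.14), $\Psi-T=\max_{0\le l\le i}\chi_l$ near $z_i$. Then $L\|y_i-z_i\|\le2+\sqrt J\le3\sqrt J$, and $\chi_i(z_i)\ge\gamma_i-3J/L=\gamma_{i+1}$. Since $\chi_l(z_i)=\gamma_l\le\gamma_{i+1}$ for $l>i$, the answers within the stage also remain valid.

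At the end of the stage, let $w=J^{-1/2}\sum_iv_i$, a unit vector, and set

$$T'=T+\tfrac12\langle w,\cdot\rangle+\tfrac56,\qquad c'=-w/2,\qquad R'=1/(100\sqrt J).$$

For $\|x-c'\|\le3R'$ we have $\Psi-T\le0.53$ and $T'-T\ge\frac7{12}-0.015>0.53$. This is the first part of (4.14) for the next stage. For the second part, note that

$$(\bar T'-T)(x)\le\tfrac12\langle w,x\rangle+0.84+0.01\|x\|.\tag{4.15}$$

In particular $\bar T'\le\bar T$, which settles the proximal points of earlier stages. Averaging $\chi_1,\dots,\chi_J$ gives $\Psi-T\ge\langle w,\cdot\rangle+\frac{11}{12}$. Together with the claim, this yields

$$(\Psi-T)(z_i)\ge\tfrac12\langle w,z_i\rangle+\tfrac{11}{12}.$$

This dominates (4.15) at $z_i$ if $\|z_i\|\le5$. If $\|z_i\|>5$, then $\chi_0(z_i)$ does. So (4.14) is reproduced.

Since the majorants $\bar T$ decrease, the increasing limit $\Psi$ is finite and $1$-convex, and it is consistent with all answers. Consider a stage with data $a,R$, in the original scale. Every query $x$ of an earlier stage satisfies $f(x)\ge\Psi(z)\ge a+R^2$. On the other hand,

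$$\min f\le\bar T'(c')\le a+\big(\tfrac18+\tfrac7{12}+10^{-4}\big)R^2\le a+\tfrac34R^2.$$

For the stage following that of $x_k$ we have $R^2=(10^4J)^{-1-\lfloor k/J\rfloor}$, which gives the result. □

**5. Convergence rates in terms of unknowns.** We return to (1.1) and run Algorithm 1 with the estimator and refinement of Section 3. Condition (4.3) is no longer assumed. Write $\zeta_h^\nu=\zeta_h^\nu(p^*)$ for $\nu=1,2$, and for $s_\nu>0$ let

$$A_\nu:=\sup_{N\in\mathbb N_0}\,(N+1)^{s_\nu}\min\{\zeta_h^\nu:\ h\in\mathcal H,\ \#h-\#h_0\le N\}.$$

Thus $A_\nu<\infty$ means that the rate $s_\nu$ is possible for the estimator of $U^\nu(p^*)$ on the best meshes, chosen with knowledge of $p^*$. Nothing is assumed about approximability at other parameters.

We use the following facts on bisection and on the residual estimator $\zeta_h$ of the Poisson problem [12, 14, 21, 22]. They hold for systems with the same constants, since the underlying estimates can be summed over components. The constants depend only on $h_0$, the polynomial degree and $\theta'$.

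- **(P1)** For $0<\theta'\le1$ there are $C_1$ and $q_1<1$ with the following property. If $h'$ arises from $h$ by a chain of refinements, $j\ge0$ of which refine a $\theta'$-set for $\boldsymbol\zeta$, then $\zeta_{h'}\le C_1q_1^j\zeta_h$.
- **(P2)** There is $\theta_*\in(0,1)$ such that for each $\theta'<\theta_*$ there are $c_2,C_2>0$ with the following property. If $h'$ refines $h$ and $\zeta_{h'}\le c_2\zeta_h$, then $\boldsymbol\zeta_h$ has a $\theta'$-set with at most $C_2(\#h'-\#h)$ cells.
- **(P3)** Two meshes $h,h'$ have a common refinement with at most $\#h+\#h'-\#h_0$ cells. Along a chain of refinements from $h_0$ to $h$, the number $\#h-\#h_0$ is at most $C_3$ times the total number of marked cells.

Let $N_k$ be the sum of $\#h$ over all evaluations made up to the end of iteration $k$, including those in steps 2 and 4. Up to a factor depending on the degree, $N_k$ bounds the sum of the dimensions of all spaces $V_h$ used, counted with repetition.

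**Theorem 5.1.** *Assume (2.1), and let the functional (1.2) satisfy (4.1). Let $0<\theta<\theta_*$, $A_1,A_2<\infty$ and $s=s_1+s_2$. Then*

$$\limsup_{k\to\infty}N_k^{\,s}\,\|p_{k+1}-p^*\|\le\frac{C_{\rm opt}}\mu\,c_*A_1A_2,\qquad c_*:=C_{\rm rel}\big(1+\|R(u(p^*))\|\big),\tag{5.1}$$

*where $C_{\rm opt}$ depends only on $h_0$, the polynomial degree, $\theta$ and $s$. In particular, $f(p_{k+1})-f(p^*)=O(N_k^{-2s})$.*

**Remark 5.1.** An exact minimizer $p_h^*$ of $f_h$ satisfies $\|p_h^*-p^*\|\le\eta_h(p_h^*)/\mu$. So (5.1) has the size of this bound on a single optimal mesh, although $N_k$ accounts for the whole optimization. Neither $C_{\rm opt}$ nor $\theta_*$ depends on $\kappa$, $\lambda$ or $\sigma$.

*Proof:* If only finitely many refinements occur, then $N_k=O(k)$, while $H_k$ decays geometrically by (4.6). The left-hand side of (5.1) is then zero.

So assume that infinitely many occur. Since $p_k\in\mathcal B_0$, Lemma 3.3 gives $\eta_k\to0$, and (4.6) gives $H_k\to0$. Lemma 3.3 also gives $\delta_m(c)\le H_m+o(1)\,r_m$, which is (4.7). As $f\in C^2$, Lemma 4.4 applies. From now on, all indices are large enough that the safeguard is not executed. The letter $C$ denotes constants with the dependencies allowed for $C_{\rm opt}$.

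*Reduction to the Poisson problem.* Let $k$ be refining. Then $\|p_k-p^*\|\le2\eta_k/(\lambda\mu)$. Both estimator factors in (3.4) tend to zero, so $\|p_k-p^*\|\le o(1)\rho^\nu_{h_k}(p_k)$ for $\nu=1,2$. Lemma 3.1 then gives

$$\|\boldsymbol\rho^\nu_{h_k}(p_k)-\boldsymbol\zeta^\nu_{h_k}\|\le o(1)\,\zeta^\nu_{h_k},\qquad H_k=(c_*+o(1))\,\pi_k,\qquad\pi_k:=\zeta^1_{h_k}\zeta^2_{h_k}.\tag{5.2}$$

Put $\theta^-=\theta/2$ and $\theta^+=(\theta+\theta_*)/2$. By (5.2), every $\theta$-set for $\boldsymbol\rho^\nu_{h_k}(p_k)$ is a $\theta^-$-set for $\boldsymbol\zeta^\nu_{h_k}$. Conversely, every $\theta^+$-set for $\boldsymbol\zeta^\nu_{h_k}$ is a $\theta$-set for $\boldsymbol\rho^\nu_{h_k}(p_k)$.

*Linear convergence.* Each refinement thus marks a $\theta^-$-set for one of the two Poisson estimators. If $k\le l$ are refining and separated by $j$ refinements, (P1) and (5.2) give $H_l\le Cq_1^jH_k$.

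If $l$ is refining and $l-1$ is not, then $h_l=h_{l-1}$, and Lemmas 3.3 and 4.3 give

$$H_l=\eta_l\le\eta_{l-1}+o(1)\|p_l-p_{l-1}\|\le2H_{l-1}.$$

Together with (4.6), this shows that the first refining index $l\ge k$ satisfies $H_l\le2H_k$, for any large $k$. Using (4.6) once more,

$$\sum_{l\ge k}H_l\le2H_k+2\sum_{l\ge k,\ l\text{ refining}}H_l\le C_4H_k.$$

As in [1], the tails therefore contract by the factor $q_2=1-1/C_4$, so that

$$H_{k+j}\le C_4q_2^{\,j}H_k.\tag{5.3}$$

Here $C_4$ depends only on $h_0$, the degree and $\theta$.

*Marked cells.* Let $k$ be refining, so that $\pi_k>0$ by (5.2) and $A_1A_2>0$ by (P1). Take $c_2$ from (P2) with $\theta'=\theta^+$, and let $N\ge0$ be the smallest integer with

$$C_1^2A_1A_2(N+1)^{-s}\le c_2^2\,\pi_k.$$

By (P3), there is a common refinement $h'$ of $h_k$ and the two best meshes with at most $N$ additional cells, such that $\#h'-\#h_k\le2N$. By (P1) with $j=0$, we have $\zeta_{h'}^1\zeta_{h'}^2\le c_2^2\pi_k$. Hence $\zeta^\nu_{h'}\le c_2\zeta^\nu_{h_k}$ for at least one $\nu$.

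By (P2) and the minimality of the marking, at most $1+2C_2N$ cells are marked. Put $A=c_*A_1A_2$. By the choice of $N$, (5.2) and $H_k\to0$, this number is at most $C(A/H_k)^{1/s}$.

*Total count.* By (P3), (5.3) and two geometric sums,

$$\#h_{k+1}\le C(A/H_k)^{1/s},\qquad\sum_{l\le k+1}\#h_l\le C(A/H_k)^{1/s}$$

for large $k$. The finitely many initial iterations, including all safeguard runs, are absorbed because $H_k\to0$. The evaluations in step 2 contribute at most

$$M(k+1)\,\#h_{\lfloor k/2\rfloor}\le CM(k+1)\,q_2^{k/(2s)}(A/H_k)^{1/s}=o\big(H_k^{-1/s}\big).$$

Thus $N_k^sH_k\le CA$ for large $k$. Since $\mu\|p_{k+1}-p^*\|\le2H_k$ by (4.8), we obtain (5.1). The last claim follows from $f(p)-f(p^*)\le\frac L2\|p-p^*\|^2$. □

**6. Conclusion.** For a strongly convex functional with Lipschitz gradient, directional derivatives of the gradient at the minimizer suffice for a first-order method to keep pace with the mesh refinement. Without them, a loss of order $\sqrt\kappa$, up to logarithms, is unavoidable for deterministic methods once the number of parameters is of that order. For the semilinear problems of Section 2, the whole optimization attains the optimal rate in the accumulated number of unknowns, with an asymptotic constant free of $\kappa$.

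Two further questions raised in [1], adaptive step sizes and incomplete solution of the state equation, are not treated here. We also leave open the extension of Theorem 5.1 to quasilinear equations. There the nonlinearity is no longer of lower order, and the comparison with the Poisson problem in Lemma 3.1 would have to be replaced.
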